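# Median margins, hyperconcepts and halving sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperconcept is the indicator of the samples of size $m$ on which a hypothesis has margin at least $\gamma$, where the margin of a sample is the least margin of its points. We ask how the complexity of a class of hyperconcepts changes when the minimum is replaced by the median, or by an arbitrary Boolean rule. For every rule and every suitably parametrized homogeneous class, we show that the VC-dimension is the logarithm of the number of possible sets of pivotal sample points, up to an additive $O(\log\log m)$. For linear functions on $\mathbb R^D$ this gives $(D-1)\log m$ for the minimum and $\log\kappa_D(m)$ for the median, where $\kappa_D(m)$ is the maximum number of halving sets of $m$ points. Hence the median adds $\Omega(\sqrt{\log m})$ to the dimension, and it preserves the leading term if and only if $\kappa_D(m)=m^{D-1+o(1)}$.

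*Keywords:* Hyperconcepts; Margin percentiles; VC-dimension; Multiple-instance learning; $k$-sets

## 1. Introduction

Ratsaby [14] attached to each real-valued hypothesis the set of all samples on which it has a large margin, and called its indicator a hyperconcept. He took the logarithm of the number of hyperconcepts as their complexity, and studied a related growth function in [15]. Under this definition one point near the decision boundary disqualifies a whole sample. Error bounds based on margin percentiles tolerate a fraction of such points (see [6, Chapter 4]). It is natural to ask what this tolerance does to the complexity of hyperconcepts.

Their number turns out to be unaffected, so we measure them by their VC-dimension. The results of Sabato and Tishby [17] on multiple-instance learning bound it logarithmically in the sample size. That bound is the same for every way of combining the points of a sample, so it cannot distinguish the median from the minimum.

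Our main result (Theorem 3) characterizes the dimension for a given class and a given combining rule, up to a doubly logarithmic additive term. For linear functions and the median, the answer is the logarithm of the maximum number of halving sets (Theorem 4). The growth of that number is a long-standing problem of discrete geometry. We do not resolve it. We prove that finding its exponent and finding the leading term of this VC-dimension are the same problem.

The next section fixes the notation.

## 2. Basic notations and definitions

Logarithms are to base 2, $[m]=\{1,\dots,m\}$ and $L=\log(2m)$. Let $\mathcal H$ be a class of real-valued functions on a domain $X$, which may be infinite. Fix $\gamma>0$. The margin of $h$ at $x$ is $|h(x)|$, and we write
$$\theta_h(x)=\mathbb I(|h(x)|\ge\gamma).$$
This is the margin of [14], with the decision threshold moved to zero.

A *sample* is an element $S=(S_1,\dots,S_m)$ of $\mathbb S=X^m$. A *hypersample* is a sequence $\zeta=(S^{(1)},\dots,S^{(N)})$ of samples, and its *positions* are the pairs $(j,i)\in[N]\times[m]$. For a class of binary functions on $\mathbb S$, the growth function $\Pi(N)$ is the largest number of dichotomies obtained on $N$ samples. The VC-dimension is the largest $N$ with $\Pi(N)=2^N$.

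A *$k$-set* of a finite set in $\mathbb R^D$ is a $k$-element subset that can be strictly separated from the remaining points by a hyperplane. We denote by $\kappa_D(n)$ the largest number of $\lfloor n/2\rfloor$-sets, or *halving sets*, of $n$ points. For points in general position, a *$k$-facet* is an oriented hyperplane spanned by $D$ of the points and having exactly $k$ points on its open positive side.

## 3. Overview of the problem

A *rule* is a function $\psi:\{0,1\}^m\to\{0,1\}$. It defines hyperconcepts and a hyperclass by
$$h'(S)=\psi\big(\theta_h(S_1),\dots,\theta_h(S_m)\big),\qquad \mathcal H'_\psi=\{h':h\in\mathcal H\}.$$
Let $\psi_s$ be the rule that equals 1 when at least $s$ inputs equal 1. Then $\psi_m$ gives the hyperconcepts of [14], while $\psi_{\lceil m/2\rceil}$ selects the samples whose median margin is at least $\gamma$.

For each $s\in[m]$ we have $h'(x,\dots,x)=\theta_h(x)$, so $h'$ and $\theta_h$ determine each other. The cardinality of $\mathcal H'_{\psi_s}$ is therefore independent of $s$.¹ For the VC-dimension, the following is known [17, Theorems 6 and 10].

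**Theorem 1.** *If $\{\theta_h:h\in\mathcal H\}$ has VC-dimension $d$, then $VC(\mathcal H'_\psi)=O(d\log(2m))$ for every rule $\psi$. The OR rule applied to homogeneous halfspaces in $\mathbb R^D$ gives a class of VC-dimension at least $\lfloor D/3\rfloor\lfloor\log(2m)\rfloor$.*

An early result with a sharp constant is that the largest independent family of convex $m$-gons has $(1+o(1))\log m$ members [16,11]. It concerns the AND rule in the plane. The transposed problem, in which several concepts are combined instead of several points, is treated for halfspaces in [7]. We know of no earlier sharp result for the median.

The answer will involve $\kappa_D$. In the next statement the lower bound is due to Tóth [18], the general upper bound to Alon, Bárány, Füredi and Kleitman [2], and the planar bound to Dey [8].

**Theorem 2.** *For each $D\ge2$ there are $c_D,\varepsilon_D>0$ such that, for large $n$,*
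$$n^{D-1}2^{c_D\sqrt{\log n}}\le\kappa_D(n)\le n^{D-\varepsilon_D}.$$
*Moreover, $\kappa_2(n)=O(n^{4/3})$.*

Erdős, Lovász, Simmons and Straus [10] conjectured that $\kappa_2(n)=n^{1+o(1)}$.

¹ We do not use the cardinality estimate in [14, Theorem 3], which needs an additional hypothesis. In its notation take $B=1$, $\gamma=1/4$ and $m=1$, and let the class consist of the zero function and all functions into $\{0.74,0.75\}$. Both fat-shattering dimensions in that theorem equal 1, but there are $2^{|X|}$ hyperconcepts.

## 4. Pivots and the dimension of a hyperclass

We call $\mathcal H=\{h_w:w\in\mathbb R^p\}$, $p\ge1$, a *$(p,b)$-regular* class if the following hold.

* **(R1)** For each $x$, the map $w\mapsto h_w(x)$ is locally Lipschitz.
* **(R2)** For each $x\in X$ and $\lambda>0$ there is a point of $X$, written $\lambda x$, such that $|h(\lambda x)|=\lambda|h(x)|$ for all $h\in\mathcal H$.
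* **(R3)** For any $q\le p$ points $x_1,\dots,x_q$, the set $\{w:|h_w(x_i)|=\gamma\text{ for all }i\}$ has at most $b$ connected components.

Condition (R3) is a solution set components bound, as in [3, Chapter 7]. The class $\mathcal L_D$ of functions $x\mapsto w\cdot x$ on $\mathbb R^D$ is $(D,2^D)$-regular. Homogeneous polynomials of a fixed positive degree and bias-free ReLU networks of a fixed architecture are also regular, since in a semialgebraic family the number of components is bounded. Any class can be made to satisfy (R2) by letting sample points carry positive weights.

Fix a rule $\psi$, a hypersample $\zeta$ and a hypothesis $h$. A position $(j,i)$ is *tight* if $|h(S^{(j)}_i)|=\gamma$. The *residual rule* $\psi_{h,j}$ is obtained from $\psi$ by fixing input $i$ to $\theta_h(S^{(j)}_i)$ whenever $(j,i)$ is not tight. We still regard it as a function on $\{0,1\}^m$.

A position $(j,i)$ is a *pivot* if $\psi_{h,j}$ depends on input $i$. In words, a pivot is a point exactly on the margin whose status can affect the outcome. Let $P_h(\zeta)$ be the set of pivots, and define
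$$\Lambda_\psi(\mathcal H)=\max_{0\le N\le p}\ \max_{\zeta\in\mathbb S^N}\big|\{P_h(\zeta):h\in\mathcal H,\ |P_h(\zeta)|\le p\}\big|.$$
There are at most $pm$ positions, so
$$1\le\Lambda_\psi(\mathcal H)\le(em)^p.\tag{1}$$

For the rule $\psi_s$ the pivots are easy to describe. Suppose a sample has $u$ positions with $|h|>\gamma$ and $r$ tight positions. If
$$u<s\le u+r,\tag{2}$$
then all its tight positions are pivots. Otherwise none of them is.

**Theorem 3.** *For every $(p,b)$-regular class $\mathcal H$, every $m\ge1$ and every rule $\psi$,*
$$-2p\log L-p^2-7p\ \le\ VC(\mathcal H'_\psi)-\log\Lambda_\psi(\mathcal H)\ \le\ p\log L+6p+2\log b.$$

For a fixed class the error is $O(\log\log m)$, uniformly over all rules. Counting the pivot sets of linear functions gives the following.

**Theorem 4.** *Fix $D\ge2$ and $0<\alpha<1/2$, and let $\mathcal H=\mathcal L_D$. As $m\to\infty$,*
$$VC(\mathcal H'_\psi)=O(\log\log m)+\begin{cases}(D-1)\log m&\text{if }\psi=\psi_m,\\ \log\kappa_D(m)&\text{if }\psi=\psi_s\text{ and }\alpha m\le s\le(1-\alpha)m,\\ D\log m&\text{if }\psi\text{ is parity}.\end{cases}$$

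Write $V_{\min}$ and $V_{\rm med}$ for the dimensions given by the minimum and the median. Theorems 2 and 4 immediately yield the answer to our question.

**Corollary 5.** *For linear functions on $\mathbb R^D$, with $D\ge2$ fixed,*
$$V_{\rm med}-V_{\min}=\log\frac{\kappa_D(m)}{m^{D-1}}+O(\log\log m).$$
*This difference is $\Omega(\sqrt{\log m})$, and $V_{\rm med}/V_{\min}\to1$ if and only if $\kappa_D(m)=m^{D-1+o(1)}$. In the plane,*
$$\log m+\Omega(\sqrt{\log m})\le V_{\rm med}\le\tfrac43\log m+O(\log\log m),$$
*and the conjecture of [10] is equivalent to $V_{\rm med}=(1+o(1))\log m$.*

The two theorems are proved in the following sections.

## 5. Proof of Theorem 3

Write $\Lambda=\Lambda_\psi(\mathcal H)$. We first bound the growth function. The argument refines the component counting of Warren [19] and of Karpinski and Macintyre [12], by charging dichotomies to pivots only.

**Claim 1.** *For $N\ge p$, the hyperclass satisfies $\Pi(N)\le2^pb\binom Np\Lambda$.*

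**Proof.** Fix a hypersample of $N$ samples, and choose one parameter vector realizing each of its dichotomies. Multiply the point at every position by its own factor $\lambda\in(1,1+\epsilon)$. For small $\epsilon$, the chosen vectors still realize the same dichotomies.

If $p+1$ given positions are tight for some $w$, then the vector of their values $\gamma/\lambda$ lies in the image of a locally Lipschitz map $\mathbb R^p\to\mathbb R^{p+1}$. Such an image has measure zero. We may therefore choose the factors so that no $w$ has more than $p$ tight positions.

Write $\psi_{w,j}$ for the residual rules of $h_w$ on the resulting hypersample. By continuity, each $w$ has a neighbourhood in which its non-tight positions remain non-tight and keep their values of $\theta$. Consequently:

$(*)$ For $w'$ near $w$, the rules $\psi_{w',j}$ arise from the rules $\psi_{w,j}$ by fixing the inputs at those positions that are tight for $w$ but not for $w'$.

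Let $v\in\{0,1\}^N$ be a realized dichotomy. Call $w$ *compatible* if $v_j$ is in the range of $\psi_{w,j}$ for every $j$. A vector that realizes $v$ is compatible. Choose a compatible $w_0$ with as many pivots as possible, and let $P$ be its pivot set. Let $Z$ be the component containing $w_0$ of the set of parameters for which every position in $P$ is tight. Put
$$U=\{w\in Z:\psi_{w,j}=\psi_{w_0,j}\text{ for all }j\}.$$

The set $U$ is open in $Z$. Indeed, let $w\in U$ and let $w'\in Z$ be near $w$. The inputs fixed in $(*)$ lie outside $P$, and the rules $\psi_{w,j}$ do not depend on them.

It is also closed in $Z$. Let $w\in Z$ be a limit of points of $U$, and apply $(*)$ with a nearby $w'\in U$. Then the rules $\psi_{w_0,j}$ arise from the rules $\psi_{w,j}$ by fixing inputs outside $P$. Hence $w$ is compatible and its pivot set contains $P$. By maximality its pivot set equals $P$. Fixing those inputs therefore changed nothing, and $w\in U$.

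Since $Z$ is connected, $U=Z$. Thus the pair $(P,Z)$ determines all the residual rules. If sample $j$ contains no pivot, its residual rule is the constant $v_j$. At most $p$ samples contain pivots, so at most $2^p$ dichotomies lead to the same pair.

Finally, $P$ lies within some $p$ of the samples, which leaves at most $\binom Np\Lambda$ possibilities for it. By (R3), each of them gives at most $b$ possibilities for $Z$. □

Suppose that $N\ge p$ samples are shattered. Put $\xi=N/p$ and $\beta=(\log b)/p$. Claim 1 gives
$$N\le\log\Lambda+\log b+p\log(2e\xi).\tag{3}$$
Using (1) and $\log(2e\xi)\le\xi/2+2.53$, we obtain $\xi\le8L+2\beta\le8L(1+\beta/4)$. Hence $\log(2e\xi)\le\log L+6+\beta$. Substitution in (3) proves the upper bound of the theorem. If fewer than $p$ samples can be shattered, that bound is immediate.

For the lower bound we need a fact about arbitrary sets of words.

**Claim 2.** *Let $W\subseteq Y_1\times\dots\times Y_n$ be nonempty, where $|Y_c|\le m$ for all $c$. There are integers $a_c\ge0$ and maps $f_c:Y_c\to\{0,1\}^{a_c}$ such that $(f_1,\dots,f_n)$ maps $W$ onto $\prod_c\{0,1\}^{a_c}$ and*
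$$\sum_ca_c\ge\log|W|-n(2\log L+3).$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Consider a prefix of length $n-1$ with $\Delta\ge1$ extensions in $W$. Its *type* is the largest integer $a\ge0$ with $(a+1)2^a\le\Delta$. Since $a\le\log m$, there are at most $L$ types, and
$$\Delta<(a+2)2^{a+1}\le4L2^a.$$
Some type $a$ accounts for at least $|W|/L$ words, and hence for at least $|W|/(4L^22^a)$ prefixes.

Choose $f_n:Y_n\to\{0,1\}^a$ uniformly at random. The probability that the extensions of a given prefix of type $a$ miss some label is at most
$$2^a(1-2^{-a})^{\Delta}\le2^ae^{-(a+1)}<\tfrac12.$$
So for some $f_n$, the set $W'$ of prefixes whose extensions receive all labels has size at least $|W|/(8L^22^a)$. Put $a_n=a$ and apply the induction hypothesis to $W'$. □

Take a hypersample $\zeta=(S^{(1)},\dots,S^{(N)})$, $N\le p$, that attains $\Lambda$. For each of the $\Lambda$ pivot sets $P$, choose a hypothesis $h_P$ producing it. We pass to a subfamily in three steps.

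First, keep the most frequent vector $(n_1,\dots,n_N)$ of numbers of pivots in the samples. Its sum $n$ is at most $p$, so there are at most $\binom{2p}p\le4^p$ such vectors.

Second, give each sample with $n_j>0$ its own palette of $n_j$ colours, and colour its positions independently and uniformly. A given $P$ receives each of the $n$ colours exactly once with probability $\prod_jn_j!/n_j^{n_j}\ge e^{-p}$. Fix a colouring for which at least this fraction of the family does so, and keep those sets. If $Y_c$ is the set of positions of colour $c$, each remaining $P$ is a word $(y_1(P),\dots,y_n(P))$ in $Y_1\times\dots\times Y_n$.

Third, let $c$ be a colour of sample $j$. The residual rule of $h_P$ on this sample depends only on its $n_j$ pivots, and it does depend on $y_c(P)$. So there are bits $\sigma_{c,c'}$, indexed by the colours $c'$ of that sample, with the following property. When each $y_{c'}(P)$ with $c'\ne c$ has input $\sigma_{c,c'}$, the residual rule equals the input at $y_c(P)$ plus $\sigma_{c,c}$ modulo 2. There are at most $2^{p^2}$ arrays $\sigma$, and we keep the most frequent one.

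The remaining set $W$ of words is nonempty and satisfies
$$\log|W|\ge\log\Lambda-p\log(4e)-p^2.\tag{4}$$
Choose $\epsilon\in(0,1)$ so small that, for every $P\in W$, multiplying a point at a non-tight position by $1\pm\epsilon$ does not change its value under $\theta_{h_P}$.

**Procedure T.** *Given a colour $c$ of sample $j$ and a function $g:Y_c\to\{0,1\}$, construct a sample $T(c,g)$ from $S^{(j)}$ as follows. Assign the bit $g(y)\oplus\sigma_{c,c}$ to each position $y\in Y_c$, and the bit $\sigma_{c,c'}$ to each position of colour $c'\ne c$. Multiply the point at a position by $1+\epsilon$ if its bit is 1, and by $1-\epsilon$ if its bit is 0.*

At a position that was tight for $h_P$, the new value of $\theta_{h_P}$ is the assigned bit. At all other positions it is unchanged. By the choice of $\sigma$,
$$h_P'\big(T(c,g)\big)=g\big(y_c(P)\big)\qquad\text{for every }P\in W.\tag{5}$$

Apply Claim 2 to $W$, and then Procedure T to each coordinate function of each $f_c$. By (5), the resulting $\sum_ca_c$ samples are shattered. By (4), their number is at least
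$$\log\Lambda-p\log(4e)-p^2-p(2\log L+3)\ge\log\Lambda-2p\log L-p^2-7p.$$
This completes the proof of Theorem 3. □

The term $\log\log m$ cannot be removed. Take $\mathcal L_1$ and the parity rule, so that $\Lambda\le m+1$. For each $k$ there is a Gray code listing $\{0,1\}^k$, starting from zero, in which every bit changes at most $2^k/k+2$ times [4]. Suppose this number is at most $m$. Let sample $j$ consist of the points $1/i$ for which bit $j$ changes at step $i$, padded with zeros. The function $x\mapsto\gamma\ell x$ then produces the word reached after $\ell$ steps. Hence the dimension is at least $\log m+\log\log m-O(1)$, which meets the upper bound of Theorem 3 up to an additive constant.

## 6. Proof of Theorem 4

By Theorem 3 it suffices to estimate $\Lambda$ within constant factors. Constants in this section may depend on $D$ and $\alpha$. We use two published results on arrangements of $n$ hyperplanes in $\mathbb R^D$.

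* *The zone theorem* [9]. The cells that meet any one further hyperplane have $O(n^{D-1})$ faces in total.
* *The cutting lemma* [5]. For $1<r\le n$, space can be subdivided into $O(r^D)$ possibly unbounded simplices, the interior of each meeting at most $n/r$ of the hyperplanes.

Let $e(n)$ be the largest number of $k$-facets, over all $k$ and all sets of at most $n$ points in general position. The next claim uses standard arguments (see [1] and [13, Chapter 11]).

**Claim 3.** *For each fixed $K>0$, we have $e(Kn)=\Theta(\kappa_D(n))$.*

**Proof.** Define $a(n)$ in the same way as $e(n)$, with $k$-sets in place of $k$-facets. General position is no restriction here, since strict separations survive small perturbations.

Under point–hyperplane duality, the subsets lying below a hyperplane correspond to the cells of a simple arrangement, and the size of a subset is the level of its cell. Spanned hyperplanes correspond to vertices. When there are at least $D$ points, every cell has a vertex. Every vertex belongs to $2^D$ cells, whose levels are within $D$ of its own, and is the minimum of a fixed generic linear functional on exactly one of them. It follows that $a(n)=\Theta(e(n))$.

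We next show that $a(Kn)=O(\kappa_D(n))$, and may assume $K\ge1$. After a reflection, at least half of the $k$-sets of a given set lie below a non-vertical separating hyperplane. Apply the cutting lemma to the dual arrangement with $r=2K$. Each cell meets the interior of one of $O(1)$ simplices. The cells of one level meeting a given interior correspond to distinct subsets of equal size, cut off from below, in a set of at most $n/2$ points. Adding suitable numbers of points far below and far above turns all of them into halving sets of one $n$-point set. So there are at most $\kappa_D(n)$ of them.

The same bound, with a different constant, gives $\kappa_D(n)\le a(n)=O(\kappa_D(\lfloor Kn\rfloor))=O(a(Kn))$ for every $K>0$. □

In the upper bounds below we fix a hypersample of at most $D$ samples, and also the set $J$ of samples that contain pivots. There are at most $2^D$ choices of $J$, and $J=\emptyset$ contributes only one pivot set. We discard the samples outside $J$. By (2), the pivots are then exactly the tight positions.

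**Claim 4.** *If $\psi=\psi_s$ with $\alpha m\le s\le(1-\alpha)m$, then $\Lambda=\Theta(\kappa_D(m))$.*

**Proof.** For each position, holding a point $x$, take indexed copies of both $x$ and $-x$. This gives at most $2Dm$ points. Suppose that $w$ has pivot set $P$, with $1\le|P|\le D$. The hyperplane $H=\{x:w\cdot x=\gamma\}$ contains exactly one copy for each position in $P$, and no others. By (2), the number $u$ of copies on its positive side lies between $|J|s-D$ and $|J|s$.

Choose a maximal affinely independent set $A$ among the copies on $H$. It determines $P$, because the copies on $H$ are exactly those in the affine hull of $A$.

Now perturb all copies into general position. We consider one $w$ for each $P$, so the perturbation can be small enough for all of them. Since $A$ is affinely independent, there is a hyperplane close to $H$ through the perturbed $A$, and every copy that was off $H$ stays on the same side of it. Rotate this hyperplane, keeping on it the points that it contains, until it first meets another point. Repeat until it contains $D$ points. The result is a $k$-facet containing $A$, with $|k-u|\le D$.

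There are at most $3D+1$ possible values of $k$, and a facet contains at most $2^D$ sets $A$. Therefore $\Lambda=O(e(2Dm))$.

For the converse, take at most $\alpha m$ points with $e(\alpha m)$ $k$-facets, for a suitable $k$. Choose coordinates so that no facet is vertical and at least half of them have their positive side above. Keep those facets. Add $s-1-k$ points above all of them, and complete the set to a sample of size $m$ with points below all of them. Both numbers of added points are nonnegative by the assumption on $s$.

Write each retained facet as $v\cdot x=c$, where $v_D=1$. Translate the whole configuration upward until $v\cdot x>0$ for every retained $v$ and every sample point $x$. Then $c>0$. For $w=\gamma v/c$, exactly $s-1$ points have $|w\cdot x|>\gamma$, and exactly the $D$ points of the facet are tight. By (2) these are the pivots. Hence $\Lambda\ge e(\alpha m)/2$, and Claim 3 finishes the proof. □

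**Claim 5.** *If $\psi=\psi_m$, then $\Lambda=\Theta(m^{D-1})$.*

**Proof.** By (2), a relevant $w$ satisfies $|w\cdot x|\ge\gamma$ at every position of the samples in $J$. Consider the arrangement, in parameter space, of the at most $2Dm$ hyperplanes $w\cdot x=\pm\gamma$. The face containing $w$ determines its pivot set.

The ray $\{\lambda w:\lambda>1\}$ meets none of these hyperplanes, so this face belongs to an unbounded cell. Every unbounded cell meets the boundary of a sufficiently large cube. The zone theorem, applied to the $2D$ hyperplanes bounding the cube, gives $\Lambda=O(m^{D-1})$.

Conversely, take a sample in which any $D$ vectors are linearly independent, and let $A$ consist of $D-1$ of them. Choose $w_0$ with $w_0\cdot x=\gamma$ on $A$, and a nonzero $v$ orthogonal to $A$. For large $\lambda$, the vector $w_0+\lambda v$ has margin exactly $\gamma$ on $A$ and more than $\gamma$ on the other points. Thus $\Lambda\ge\binom m{D-1}$. □

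For parity, every tight position is a pivot. In a generic sample, any $D$ positions are exactly the tight ones for some $w$. Together with (1), this gives $\binom mD\le\Lambda\le(em)^D$. The three estimates prove Theorem 4. □

The samples built by Procedure T have no tight positions for the hypotheses $h_P$, so they can be perturbed to consist of distinct points. Theorem 4 therefore also holds when samples are $m$-element sets, as in [14].

Its middle case holds for labelled margins $y(w\cdot x)$ as well. One uses the regular class $z\mapsto\max\{0,w\cdot z\}$, where $z=yx$, and omits the copies $-x$ in Claim 4.

## 7. Conclusions

Replacing the minimum margin by a percentile leaves the number of hyperconcepts unchanged, but it can change their VC-dimension. For regular classes and arbitrary rules, we showed that the dimension is determined, up to $O(\log\log m)$, by the pivot sets of a bounded number of samples. For linear functions the cost of passing to the median is the logarithm of the factor by which the halving number exceeds $m^{D-1}$.

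The correspondence works in both directions. A bound $V_{\rm med}\le(c+o(1))\log m$, obtained by any method, would give $\kappa_D(m)\le m^{c+o(1)}$.

Our upper bound uses continuity in the parameters, and our lower bound uses small rescalings of the sample points. We leave open the characterization of the median-margin dimension for discrete classes, where neither is available.
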